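\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\def\KL{\mathbf{d}_{\mathrm{KL}}}
\def\relu{{\rm ReLU}}
\def\E{\mathbb{E}}
\def\I{\mathbb{I}}
\def\Q{\mathbb{Q}}
\def\Pr{\mathbb{P}}
\def\1{\mathbf{1}}
\def\Lc{\mathcal{L}}
\def\Ec{\mathcal{E}}
\def\Nc{\mathcal{N}}
\def\Yc{\mathcal{Y}}
\def\Fc{\mathcal{F}}
\def\sbar{\overline{s}}
\def\slow{\underline{s}}
\DeclareMathOperator{\tr}{tr}

\title{An Information-Theoretic Analysis of\\ How Depth Produces Neural Scaling Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the origin of power laws in neural scaling. Most theories assume a power law in a kernel spectrum, in task frequencies, or in the weights of a teacher network. We prove that depth alone produces one. Our data generating process stacks the Dirichlet process layer of \citet{jvr}, whose weights decay geometrically. For absolute value units, which are opposite pairs of ReLUs, and sufficiently large input dimension $d$, the least error attainable by any algorithm with $t$ samples and a model of $p$ bits is
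$$(d/p)^{(1-s)/s}+(d/t)^{1-s}$$
up to logarithmic factors. The exponent $s$ solves an explicit equation that does not involve $d$. For ordinary and leaky ReLU units we prove upper and lower power laws whose exponents agree to leading order as the latent complexity $K$ grows. The results cover feedforward networks and networks that read an unbounded history of tokens. They imply that the compute-optimal model size grows as a power of the budget, and that this power tends to $1/2$ as $K$ grows. A nearly linear trade-off between model and data set sizes is therefore a property of the true efficient frontier for deep, complex data.
\end{abstract}

\section{Introduction}

The reducible error of a large language model is well described by a sum $Ap^{-\alpha}+Bt^{-\beta}$ of powers of its size $p$ and its number $t$ of training tokens \citep{kaplan,chinchilla}. \citet{chinchilla} estimate $\alpha=0.34$ and $\beta=0.28$. Because these exponents are close, a compute budget $C=p\times t$ is best spent by growing $p$ and $t$ at nearly the same rate. A theory should explain why the error follows power laws and why their exponents are close.

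Most derivations place a power law in the data at the outset. It may appear in a covariance spectrum \citep{maloney,lin,paquette}, in the frequencies of tasks \citep{hutter,michaud}, or in the weights of a teacher network \citep{ren,defilippis,nguyen,wortsman}. The scaling exponents are then functions of the assumed one. Yet \citet{barkeshli} observe scaling laws on data with no such structure.

\citet{jvr} assume no power law. They generate data from an infinitely wide ReLU layer with Dirichlet process weights, bound the error from above, and find that the allocation minimizing the bound is linear up to logarithmic factors. Their analysis also suggests that more complex data call for larger models. They leave open whether the minimizer of the bound describes the true frontier, and what happens beyond one hidden layer. Their later treatment \citep{jvr24} leaves both questions open as well.

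In this paper, we stack their layer and characterize the true frontier of the resulting deep network. Units influence the output through products of weights along paths. The number of paths that matter grows exponentially with depth while the influence of each decays exponentially, and the two rates together set a power law. We prove that no algorithm, whatever its architecture or running time, can escape it.

Our main contribution is this lower bound. To our knowledge, it gives the first matching upper and lower scaling laws, in both model and data set size, for a deep nonlinear network in which no power law is assumed. There are three limitations. The exponents match exactly only for absolute value units; for ordinary ReLU units they differ by a factor $1+O(1/\ln K)$. The input dimension must exceed a threshold that we do not compute. Finally, as in \citet{jvr}, compute enters only through the product $p\times t$, and the learner that attains our upper bound is not computationally efficient.

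\section{Formulation and Insights}

We generate binary labels from a deep, infinitely wide network. Each unit adds a random linear function of the input to a signed Dirichlet process combination of units in the layer below. Two scalars govern the weights. The scale parameter $K$ is roughly the number of significant incoming weights per unit. The gain $\rho\in(0,1)$ is the fraction of signal energy that survives each layer.

A learner sees $t$ samples and retains a model of $p$ bits. We write $\Lc(p,t)$ for the least reducible cross-entropy error that any such learner can attain. For absolute value units, we show that up to logarithmic factors
\begin{equation}\label{eq:headline}
\Lc(p,t)\approx\Big(\frac dp\Big)^{\frac{1-s}{s}}+\Big(\frac dt\Big)^{1-s},
\qquad\text{where}\qquad
\big(\rho(K+1)\big)^s\,\frac{\Gamma(K+1)\Gamma(2s)}{\Gamma(K+2s)}=1 .
\end{equation}

The intuition is as follows. Call the mean squared sensitivity of the output to a unit its importance. Importances multiply along paths, so their logarithms form a branching random walk. Roughly $\tau^{-s}$ units have importance above $\tau$, and the others together account for error $\tau^{1-s}$. Storing a unit takes about $d$ bits, and estimating a unit of importance $\tau$ takes about $d/\tau$ samples. This count suggests \eqref{eq:headline}.

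The count does not prove a lower bound. The important units can vastly outnumber the input dimensions, and they all act through a few units near the output. Their effects could be redundant, in which case some other architecture would compress them. Most of our work goes into showing that they are not.

\begin{table}[ht]
\centering
\begin{tabular}{c|ccc|c}
 & \multicolumn{3}{c|}{absolute value units} & ReLU units\\
$K$ & $\alpha$ & $\beta$ & exponent of $C$ in optimal $p$ & bounds on $\beta$\\ \hline
4 & 0.51 & 0.34 & 0.40 & 0.34 to 0.45\\
16 & 0.30 & 0.23 & 0.44 & 0.23 to 0.28\\
256 & 0.14 & 0.12 & 0.47 & 0.12 to 0.14
\end{tabular}
\caption{Exponents given by our theorems for $\rho=1/2$, rounded to two places.}
\label{tab:exponents}
\end{table}

Table \ref{tab:exponents} lists some values. As $K$ grows, $\alpha$ and $\beta$ shrink and their ratio tends to one. Slow improvement with scale and a nearly linear allocation thus have a common cause in this model. Complexity also shifts the budget toward the model, as \citet{jvr} suggested, and here it does so through the exponent.

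\section{Data Generating Process}

\subsection{Data generating process}

Fix $K>0$, $\rho\in(0,1)$, $\lambda\in(-1,1]$, and a depth $D\in\{1,2,\ldots,\infty\}$. Let
$$\phi(z)=\relu(z)+\lambda\,\relu(-z),\qquad \kappa=\frac{1+\lambda^2}{2},\qquad \gamma=\sqrt{\frac{\rho(K+1)}{\kappa}} .$$
The activation $\phi$ is the ReLU when $\lambda=0$, a leaky ReLU when $\lambda<0$, and the absolute value when $\lambda=1$.

We index units by finite sequences $v$ of positive integers. The empty sequence $\emptyset$ is the output. The length $|v|$ is the depth of $v$, the children of $v$ are $v1,v2,\ldots$, and $u\preceq v$ means that $u$ is a prefix of $v$. Independently for each unit $u$, draw the stick-breaking weights $(\theta_{uj})_{j\ge1}$ of a Dirichlet process with scale parameter $K$. Set $a_{uj}=\pm\gamma\theta_{uj}$ with independent uniform signs. Independently, draw for each $v\neq\emptyset$ a uniform unit vector $w_v\in\mathbb R^d$.

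An input $X$ supplies a vector $\xi_k\in\mathbb R^d$ to each layer $k$. We consider two schemes.
\begin{enumerate}
\item \emph{(feedforward)} $X$ is standard Gaussian in $\mathbb R^d$, and $\xi_k=X$ for all $k$.
\item \emph{(sequential)} $X=(\xi_1,\xi_2,\ldots)$ is a history of independent tokens, most recent first, each uniform on the sphere of radius $\sqrt d$.
\end{enumerate}
With $z_v=0$ for $|v|>D$, the preactivations and the output logit are
$$z_v=w_v^\top\xi_{|v|}+\sum_j a_{vj}\,\phi(z_{vj})\quad(1\le|v|\le D),\qquad f(X)=z_\emptyset=\sum_{|v|=1}a_v\,\phi(z_v).$$
For $D=\infty$ we take the limit in depth, which exists by Lemma \ref{le:sym}. Let $F=\sigma(f)$, where $\sigma(x)=1/(1+e^{-x})$. Inputs $X_0,X_1,\ldots$ are iid and independent of $F$, and labels are drawn independently with $\Pr(Y_{i+1}=1|F,X_i)=F(X_i)$.

Let $A_v=\prod_{\emptyset\ne u\preceq v}a_u$, and define the \emph{importance} of $v$ as $R_v=\kappa^{|v|}A_v^2$. The standard identity $\E\sum_j\theta_{uj}^x=K\int_0^1y^{x-1}(1-y)^{K-1}dy$ gives
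$$\Phi(s):=\E\sum_j(\kappa a_{uj}^2)^s=\big(\rho(K+1)\big)^s\,\frac{\Gamma(K+1)\Gamma(2s)}{\Gamma(K+2s)} .$$
Both $\Phi(s)$ and $\kappa^{1-s}\Phi(s)$ are log-convex, diverge as $s\downarrow0$, and equal $\rho$ at $s=1$. So there are unique $\slow\le\sbar$ in $(0,1)$ with
$$\Phi(\sbar)=1,\qquad \kappa^{1-\slow}\,\Phi(\slow)=1 .$$
They coincide when $\lambda=1$.

\subsection{Motivating the Data Generating Process}

With $D=1$, $\lambda=0$, and $\rho=1/2$, the feedforward scheme is exactly the process of \citet{jvr}. The atoms of their Dirichlet process are linear functions. Our atoms are networks drawn by the same rule, as in a nested Dirichlet process \citep{ndp}. Feeding the input to every layer, as deep equilibrium models do \citep{deq}, keeps the infinite-depth limit nontrivial. The sequential scheme is an unrolled recurrent network with untied weights.

No ingredient follows a power law. The inputs are isotropic, the weights $\theta_{uj}$ decay geometrically in $j$, and layer $k$ has total expected importance $\rho^k$.

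\section{General Theoretical Results}

This section defines the error and states two tools that do not depend on the architecture.

\subsection{Algorithmic Assumptions}

A learner maps the data $H_t=(X_0,Y_1,\ldots,X_{t-1},Y_t)$, possibly at random, to a statistic $U\in\{0,1\}^p$. We assume nothing else. This covers every algorithm that incrementally updates $p$ bits of state, as well as algorithms that make many passes. A model with $N$ parameters of $b$ bits each has $p=Nb$.

\subsection{Error}

The prediction based on $U$ with least cross-entropy error is $\hat P(X_t)=\Pr(Y_{t+1}=1|U,X_t)$. Write $\KL(F\|\tilde F)$ for the divergence between the label distributions of two predictors, averaged over a fresh input. The error of $\hat P$ exceeds the Bayes error by $\E[\KL(F\|\hat P)]$, and we define
$$\Lc(p,t)=\inf_{\text{learners}}\E\big[\KL(F\|\hat P)\big].$$

\subsection{Error bounds}

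The first tool is a form of the maximum likelihood bound of \citet{barroncover}.

\begin{theorem}{\bf(reducible error upper bound)}\label{th:mle}
There is an absolute constant $M$ such that, for every set $\Nc$ of at most $2^p$ predictors and every $\iota\in(0,1/4]$,
$$\Lc(p,t)\le M\ln\frac1\iota\,\Bigg(\underbrace{\E\min_{\tilde F\in\Nc}\KL(F\|\tilde F)}_{\rm misspecification\ error}+\underbrace{\frac{\ln|\Nc|}{t}}_{\rm estimation\ error}+\ \iota\Bigg).$$
\end{theorem}

The second says that a signal spread thinly over many directions cannot be estimated from little information. It uses the sub-Gaussian argument of \citet{russo}.

\begin{theorem}{\bf(information lower bound)}\label{th:info}
Let $Z$ be a bounded random element of a separable Hilbert space, and suppose that $\E e^{\langle Z,h\rangle}\le e^{\nu\|h\|^2/2}$ for all $h$. Then for every random variable $U$ and every estimator $\hat Z(U)$,
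$$\E\|Z-\hat Z(U)\|^2\ge\E\|Z\|^2-2\nu\,\I(Z;U).$$
\end{theorem}

\section{Our Learning Model}

Our learning model is a finite network of the same form as the data generating process, with quantized weights. To approximate $F$, we keep its most important units and their ancestors. To learn, we maximize likelihood over all quantized networks of that size.

From now on, $c$ and $M$ denote positive constants that depend only on $(K,\rho,\lambda)$ and may change between occurrences. Constants with subscripts stay fixed once chosen. For $p,t\ge d$, let
$$\Ec_s(p,t)=\Big(\frac dp\Big)^{\frac{1-s}{s}}+\Big(\frac dt\Big)^{1-s},\qquad \Lambda=2+\ln\frac{\min\{p,t\}}{d}.$$

\subsection{Error Bounds for Our Learning Model}

We begin with upper bounds, which hold in both schemes for every $d$ and $D$.

\begin{theorem}{\bf(misspecification error upper bound)}\label{th:miss}
For every integer $N\ge3$ there is a set $\Nc$ of networks, each with at most $MN\ln N$ units and $M\ln N$ layers, such that
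$$\ln|\Nc|\le MdN\ln^2N\qquad\text{and}\qquad\E\min_{\tilde F\in\Nc}\KL(F\|\tilde F)\le M(\ln N)^{1/\sbar}N^{-(1-\sbar)/\sbar}.$$
\end{theorem}

\begin{corollary}{\bf(cross-entropy error upper bound)}\label{cor:ub}
For all $p,t\ge d$, we have $\Lc(p,t)\le\Lambda^M\Ec_{\sbar}(p,t)$.
\end{corollary}

Our main result is a lower bound for all learners.

\begin{theorem}{\bf(cross-entropy error lower bound)}\label{th:lb}
There is a constant $M$ with the following property. Let $p,t\ge d\ge M$ and $D\ge M\Lambda$. In the feedforward scheme, suppose also that $d\ge M\Lambda$. Then
$$\Lc(p,t)\ge\Lambda^{-M}\Ec_{\slow}(p,t).$$
In particular, for $\lambda=1$ and $s=\slow=\sbar$,
$$\Lambda^{-M}\Ec_s(p,t)\le\Lc(p,t)\le\Lambda^M\Ec_s(p,t).$$
\end{theorem}

In the sequential scheme with $D=\infty$, the law holds for one fixed process at every scale $p,t\ge d$. In the feedforward scheme, it holds over a range that is exponential in $\min\{d,D\}$.

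The proof perturbs the input weights of many deep units of similar path weight. To first order, each perturbation reaches the output multiplied by the product of the slopes $\phi'$ along its path. These products are strongly correlated across paths. We condition on what alternate units along a path pass upward, which makes the slopes in between independent. This lets us remove a small part of each product so that the remaining correlations decay faster than the tree branches. The perturbation of $F$ is then close to a signal spread over about $d\tau^{-\slow}$ directions, and Theorem \ref{th:info} applies.

\begin{remark}{\bf(the role of depth)}\label{re:depth}
For fixed finite $D$, Corollary \ref{cor:ub} holds with any $s\in(0,1)$ in place of $\sbar$, with constants that depend on $s$ and $D$. The power law \eqref{eq:headline} therefore cannot persist at bounded depth. It does not require the Dirichlet law, however. The proofs use that law only through the roots $\slow$ and $\sbar$, a deterministic bound on $\sum_j|a_{uj}|$, and finiteness of all moments of $\sum_j|a_{uj}|^x$ for each $x>0$. For instance, if $\lambda=1$ and each unit has exactly $K\ge2$ children with weights $\pm\sqrt{\rho/K}$, the same law holds with $s=\ln K/\ln(K/\rho)$.
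\end{remark}

\subsection{Relation to Earlier Bounds}

Following \citet{barron}, \citet{jvr} approximate a wide layer by sampling its units. We select units by importance, which the lower bound shows to be optimal up to logarithmic factors when $\lambda=1$. \citet{jzvr} give width-independent upper bounds for deep networks with Dirichlet priors.

The closest sharp results concern teachers with power-law weights. \citet{defilippis} prove Bayes-optimal rates for one hidden layer, taking $d\to\infty$ at fixed width, and attain them with an efficient estimator. \citet{nguyen} study width proportional to $d$, and \citet{wortsman} study a multilayer target with a power-law spectrum over its latent features. In our setting the exponent is derived, the relevant depth grows with the sample size, and the number of relevant units can be exponential in $d$ or unbounded.

Several ideas that we use are known. \citet{miller} observed that exponentially many objects of exponentially small weight yield a power law. \citet{cagnetta} use a related mechanism, supported by heuristic arguments and experiments, to explain learning curves on hierarchical grammars. The relation $\alpha=\beta/(1-\beta)$ appears in \citet{michaud} and reflects the entropy balance of \citet{yangbarron}. Smoothness also yields power laws \citep{sharma}, but with exponents that vanish as the dimension grows. From branching processes we borrow the martingale of \citet{biggins}, the moment criterion of \citet{kp}, and the size-biased path of \citet{lpp}.

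\subsection{Compute-Optimal Allocations}

For a budget $C\ge d^2$, let $(p^*,t^*)$ minimize $\Lc(p,t)$ over integers $p,t\ge d$ with $pt\le C$. Below, a tilde hides powers of $2+\ln(C/d^2)$.

\begin{theorem}{\bf(compute-optimal allocation)}\label{th:frontier}
Suppose that $d$ and $D$ satisfy the conditions of Theorem \ref{th:lb} with $2+\ln(C/d^2)$ in place of $\Lambda$.
\begin{enumerate}
\item If $\lambda=1$, then with $s=\sbar$,
$$p^*=\tilde\Theta\Big(d^{\frac{1-s}{1+s}}C^{\frac{s}{1+s}}\Big),\qquad t^*=\tilde\Theta\Big(d^{-\frac{1-s}{1+s}}C^{\frac{1}{1+s}}\Big),\qquad \Lc(p^*,t^*)=\tilde\Theta\Big((d^2/C)^{\frac{1-s}{1+s}}\Big).$$
\item For every $\lambda$, both $\slow$ and $\sbar$ increase strictly with $K$. As $K\to\infty$, both equal
$$1-\frac{\ln(1/\rho)}{\ln K}+O\Big(\frac1{\ln^2K}\Big).$$
\item For every $\lambda$, both $p^*/d$ and $t^*/d$ lie between $\tilde\Omega\big((C/d^2)^{1/2-\delta_K}\big)$ and $\tilde O\big((C/d^2)^{1/2+\delta_K}\big)$, where $\delta_K=O(1/\ln K)$ as $K\to\infty$.
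\end{enumerate}
\end{theorem}

These statements concern the minimizer of the error itself. The third includes ordinary ReLU units.

\section{Closing Remarks}

A deep random network obeys a two-term scaling law even though none of its ingredients follows a power law. The exponents are set by how fast the network branches and how fast it attenuates signals. When branching dominates, the compute-optimal trade-off is nearly linear.

For ordinary ReLU units the exact exponent remains open. Different paths are active with different probabilities, and our two bounds treat this variation in opposite ways. We also do not know whether an efficient or incremental algorithm attains the frontier. Attention layers, and the critical gain $\rho=1$, are further directions for study.

\begin{thebibliography}{99}\small
\bibitem[Bai et~al.(2019)]{deq} S.~Bai, J.~Z.~Kolter, and V.~Koltun. Deep equilibrium models. \emph{NeurIPS}, 2019.
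\bibitem[Barkeshli et~al.(2026)]{barkeshli} M.~Barkeshli, A.~Alfarano, and A.~Gromov. On the origin of neural scaling laws: from random graphs to natural language. arXiv:2601.10684, 2026.
\bibitem[Barron(1993)]{barron} A.~R.~Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Trans. Inf. Theory}, 39, 1993.
\bibitem[Barron and Cover(1991)]{barroncover} A.~R.~Barron and T.~M.~Cover. Minimum complexity density estimation. \emph{IEEE Trans. Inf. Theory}, 37, 1991.
\bibitem[Biggins(1977)]{biggins} J.~D.~Biggins. Martingale convergence in the branching random walk. \emph{J. Appl. Probab.}, 14, 1977.
\bibitem[Cagnetta and Wyart(2024)]{cagnetta} F.~Cagnetta and M.~Wyart. Towards a theory of how the structure of language is acquired by deep neural networks. \emph{NeurIPS}, 2024.
\bibitem[Defilippis et~al.(2026)]{defilippis} L.~Defilippis, F.~Krzakala, B.~Loureiro, and A.~Maillard. Optimal scaling laws in learning hierarchical multi-index models. arXiv:2602.05846, 2026.
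\bibitem[Hoffmann et~al.(2022)]{chinchilla} J.~Hoffmann et~al. Training compute-optimal large language models. arXiv:2203.15556, 2022.
\bibitem[Hutter(2021)]{hutter} M.~Hutter. Learning curve theory. arXiv:2102.04074, 2021.
\bibitem[Jeon and Van~Roy(2022)]{jvr} H.~J.~Jeon and B.~Van~Roy. An information-theoretic analysis of compute-optimal neural scaling laws. arXiv:2212.01365, 2022.
\bibitem[Jeon and Van~Roy(2024)]{jvr24} H.~J.~Jeon and B.~Van~Roy. Information-theoretic foundations for neural scaling laws. arXiv:2407.01456, 2024.
\bibitem[Jeon et~al.(2022)]{jzvr} H.~J.~Jeon, Y.~Zhu, and B.~Van~Roy. An information-theoretic framework for supervised learning. arXiv:2203.00246, 2022.
\bibitem[Kahane and Peyri\`ere(1976)]{kp} J.-P.~Kahane and J.~Peyri\`ere. Sur certaines martingales de Benoit Mandelbrot. \emph{Adv. Math.}, 22, 1976.
\bibitem[Kaplan et~al.(2020)]{kaplan} J.~Kaplan et~al. Scaling laws for neural language models. arXiv:2001.08361, 2020.
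\bibitem[Lin et~al.(2024)]{lin} L.~Lin, J.~Wu, S.~M.~Kakade, P.~L.~Bartlett, and J.~D.~Lee. Scaling laws in linear regression: compute, parameters, and data. arXiv:2406.08466, 2024.
\bibitem[Lyons et~al.(1995)]{lpp} R.~Lyons, R.~Pemantle, and Y.~Peres. Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes. \emph{Ann. Probab.}, 23, 1995.
\bibitem[Maloney et~al.(2022)]{maloney} A.~Maloney, D.~A.~Roberts, and J.~Sully. A solvable model of neural scaling laws. arXiv:2210.16859, 2022.
\bibitem[Michaud et~al.(2023)]{michaud} E.~J.~Michaud, Z.~Liu, U.~Girit, and M.~Tegmark. The quantization model of neural scaling. \emph{NeurIPS}, 2023.
\bibitem[Miller(1957)]{miller} G.~A.~Miller. Some effects of intermittent silence. \emph{Amer. J. Psychol.}, 70, 1957.
\bibitem[Nguyen and Barbier(2026)]{nguyen} M.-T.~Nguyen and J.~Barbier. Sharp feature-learning transitions and Bayes-optimal neural scaling laws in extensive-width networks. arXiv:2605.10395, 2026.
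\bibitem[Paquette et~al.(2024)]{paquette} E.~Paquette, C.~Paquette, L.~Xiao, and J.~Pennington. 4+3 phases of compute-optimal neural scaling laws. \emph{NeurIPS}, 2024.
\bibitem[Ren et~al.(2025)]{ren} Y.~Ren, E.~Nichani, D.~Wu, and J.~D.~Lee. Emergence and scaling laws in SGD learning of shallow neural networks. arXiv:2504.19983, 2025.
\bibitem[Rodr\'iguez et~al.(2008)]{ndp} A.~Rodr\'iguez, D.~B.~Dunson, and A.~E.~Gelfand. The nested Dirichlet process. \emph{J. Amer. Statist. Assoc.}, 103, 2008.
\bibitem[Russo and Zou(2016)]{russo} D.~Russo and J.~Zou. Controlling bias in adaptive data analysis using information theory. \emph{AISTATS}, 2016.
\bibitem[Sharma and Kaplan(2022)]{sharma} U.~Sharma and J.~Kaplan. Scaling laws from the data manifold dimension. \emph{JMLR}, 23, 2022.
\bibitem[Wortsman-Zurich et~al.(2026)]{wortsman} A.~Wortsman-Zurich, H.~Tabanelli, Y.~Dandi, F.~Krzakala, and B.~Loureiro. Scaling laws from sequential feature recovery: a solvable hierarchical model. arXiv:2605.14567, 2026.
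\bibitem[Yang and Barron(1999)]{yangbarron} Y.~Yang and A.~R.~Barron. Information-theoretic determination of minimax rates of convergence. \emph{Ann. Statist.}, 27, 1999.
\end{thebibliography}

\appendix

\section{Proofs of General Information-Theoretic Results}

\begin{proof}[Proof of Theorem \ref{th:mle}]
Fix $F$, and write $F(y|x)$ for the probability that it assigns to label $y$. Let $J(\tilde F)=\E_X\sum_y\sqrt{F(y|X)\tilde F(y|X)}$, so that the squared Hellinger distance is $h^2(F,\tilde F)=2-2J(\tilde F)\le-2\ln J(\tilde F)$. We have
$$\E\sum_{\tilde F\in\Nc}J(\tilde F)^{-t}\prod_{i<t}\sqrt{\frac{\tilde F(Y_{i+1}|X_i)}{F(Y_{i+1}|X_i)}}=|\Nc| .$$
Keep only the term of the maximum likelihood estimator $\hat F$, and apply Jensen's inequality to the logarithm. This gives
$$\E\,h^2(F,\hat F)\le\frac{2\ln|\Nc|}{t}+\frac1t\,\E\sum_{i<t}\ln\frac{F(Y_{i+1}|X_i)}{\hat F(Y_{i+1}|X_i)}\le\frac{2\ln|\Nc|}t+\min_{\tilde F\in\Nc}\KL(F\|\tilde F).$$
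The predictor $\hat F_\iota=\iota+(1-2\iota)\hat F$ satisfies $h^2(F,\hat F_\iota)\le2h^2(F,\hat F)+4\iota$. It gives each label probability at least $\iota$. Since $x\ln x-x+1\le M\ln(1/\iota)(\sqrt x-1)^2$ on $[0,1/\iota]$, we get $\KL(F\|\hat F_\iota)\le M\ln(1/\iota)h^2(F,\hat F_\iota)$. Let $U$ be the index of $\hat F$. Then $\hat P$ does at least as well as $\hat F_\iota$, and averaging over $F$ gives the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:info}]
Let $\bar Z=\E[Z|U]$. The Donsker--Varadhan inequality with $h=\bar Z/\nu$ shows that the divergence of the law of $Z$ given $U$ from the law of $Z$ is at least $\langle\bar Z,h\rangle-\nu\|h\|^2/2=\|\bar Z\|^2/(2\nu)$. Hence $\E\|\bar Z\|^2\le2\nu\I(Z;U)$. Every estimator has mean squared error at least $\E\|Z\|^2-\E\|\bar Z\|^2$.
\end{proof}

\section{Proofs of Misspecification Error Bounds}

\subsection{General Lemmas}

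We call the numbers $|a_v|$ the \emph{magnitudes}, and write $\E_*$ for expectation given the input and all magnitudes. In both schemes the vectors $\xi_k$ share one norm. Put $r=|\xi_1|^2/d$, so that $\E r=1$. The \emph{gate} of a unit $v$ is
$$G_v=\prod_{\emptyset\ne u\preceq v}\phi'(z_u).$$
The \emph{flip} at a unit $u\ne\emptyset$ negates $w_u$ and all $a_{uj}$. It preserves the law of the network, negates $z_u$, and leaves deeper preactivations unchanged. We combine flips with the elementary relations
\begin{equation}\label{eq:flip}
\big(\phi(x)-\phi(y)\big)^2+\big(\phi(-x)-\phi(-y)\big)^2\le2\kappa(x-y)^2,\qquad \phi'(x)^2+\phi'(-x)^2=2\kappa\quad(x\neq0).
\end{equation}
A set $T$ of units is \emph{closed} if it contains $\emptyset$ and all ancestors of its members. Let $f_T$ be the output when preactivations outside $T$ are set to zero.

\begin{lemma}{\bf(sign symmetry)}\label{le:sym}
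\begin{enumerate}
\item[(a)] $\E_*z_u^2\le r\sum_{v\succeq u}R_v/R_u$. Hence $\E[z_u^2|X]\le r/(1-\rho)$.
\item[(b)] If $T$ is closed and determined by the magnitudes, then $\E_*(f-f_T)^2\le r\sum_{v\notin T}R_v$.
\item[(c)] If $|v|\le D$, $d\ge2$, and $h\ge0$ is unchanged by flips at $v$ and its ancestors, then $\E_*[G_v^2h]=\kappa^{|v|}\E_*h$.
\end{enumerate}
\end{lemma}

\begin{proof}
First let $D<\infty$. The signs of the $a_{uj}$ are independent of the subtrees below them, so cross terms vanish when we square a sum over children. By a flip at $uj$ and \eqref{eq:flip}, $\E_*z_u^2\le r+\sum_j\kappa a_{uj}^2\E_*z_{uj}^2$. Iteration gives (a). Let $z^T$ denote the preactivations of $f_T$. For $u\in T$, the same argument gives
$$\E_*(z_u-z_u^T)^2\le\sum_j\kappa a_{uj}^2\,\E_*(z_{uj}-z_{uj}^T)^2 .$$
Iterate until a unit leaves $T$, and apply (a) there. This proves (b), and its analogue for every preactivation. Since $\E\sum_{|v|=k}R_v=\rho^k$, the finite-depth networks converge geometrically in mean square for each input, and hence almost surely. Both bounds pass to the limit.

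For (c), average over the flip at the ancestor of depth one. This replaces its factor $\phi'(z)^2$ by $\kappa$ and changes no other factor. Repeat at depths $2,\ldots,|v|$.
\end{proof}

\begin{lemma}{\bf(moments of the importances)}\label{le:moment}
Let $s=\sbar$ and $W_k=\sum_{|v|=k}R_v^s$. Then $\sup_k\E W_k^{1/s}<\infty$.
\end{lemma}

\begin{proof}
Let $q=1/s>1$. For each $x>0$, the stick-breaking construction shows that $\E\theta_{uj}^x$ decays geometrically in $j$. By Minkowski's inequality, $W_1$ has finite moments of all orders. Write $W_{k+1}=\sum_jx_j$, where $x_j=R_j^sW_k^{(j)}$ and the $W_k^{(j)}$ are independent copies of $W_k$, which has mean one. Conditional use of Minkowski's inequality gives $\|W_{k+1}\|_q\le\|W_1\|_q\|W_k\|_q<\infty$. For any $\delta>0$,
$$W_{k+1}^q=\sum_jx_jW_{k+1}^{q-1}\le(1+\delta)\sum_jx_j^q+M_\delta\sum_jx_j(W_{k+1}-x_j)^{q-1}.$$
Given the first-layer magnitudes, $x_j$ is independent of $W_{k+1}-x_j$. Taking expectations and using Young's inequality,
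$$\E W_{k+1}^q\le(1+\delta)\rho\,\E W_k^q+M_\delta\E\big[W_1W_{k+1}^{q-1}\big]\le(1+\delta)\rho\,\E W_k^q+\delta\,\E W_{k+1}^q+M_\delta'.$$
Choose $\delta$ so that $(1+\delta)\rho<1-\delta$.
\end{proof}

\subsection{Pruning and Quantization}

\begin{proof}[Proof of Theorem \ref{th:miss}]
Let $s=\sbar$, $\alpha=(1-s)/s$, $k_0=\lceil\alpha\ln N/\ln(1/\rho)\rceil$, and $W=W_1+\cdots+W_{k_0}$. Let $T$ consist of the $N$ most important units of depths $1,\ldots,k_0$ and their ancestors. Every other unit of those depths has $R_v\le(W/N)^{1/s}$. Therefore
$$\sum_{v\notin T}R_v\le N^{-\alpha}W^{1/s}+\sum_{|v|>k_0}R_v .$$
Lemmas \ref{le:sym} and \ref{le:moment} give $\E(f-f_T)^2\le Mk_0^{1/s}N^{-\alpha}$.

Now round each $w_v$ to a $\delta$-net of the sphere of size at most $(3/\delta)^d$, and each $a_v$ toward zero to a multiple of $\delta$. Recall that $\sum_j|a_{uj}|=\gamma$ and that $\phi$ is $1$-Lipschitz. In $L^2$ over the input, each preactivation of $f_T$ has norm at most $(1+\gamma)^{k_0}$. The rounding error at a unit is then at most $\delta+\delta|T|(1+\gamma)^{k_0}$ plus $\gamma$ times the largest error among its children. So the error at the output is at most $2\delta|T|(1+\gamma)^{2k_0}$. This is at most $N^{-\alpha}$ for $\delta=N^{-M}$.

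Let $\Nc$ consist of all such rounded networks with at most $Nk_0$ hidden units and $k_0$ layers. Each unit is specified by its parent and its rounded weights, so $\ln|\Nc|\le MdN\ln^2N$. Finally, the divergence between labels with logits $x$ and $y$ is at most $(x-y)^2/8$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ub}]
With $s$ and $\alpha$ as above, let $x=\min\{p/d,(t/d)^s\}$, so that $x^{-\alpha}\le\Ec_s(p,t)$. If $x\le M$, the bound $\Lc\le\ln2$ suffices. Otherwise take $N=\lfloor cx/\ln^2x\rfloor$ in Theorem \ref{th:miss}. Then $|\Nc|\le2^p$ and $\ln|\Nc|/t\le dx/t\le x^{-\alpha}$. Apply Theorem \ref{th:mle} with $\iota=x^{-\alpha}$.
\end{proof}

For the first claim of Remark \ref{re:depth}, take $k_0=D$ and any $s\in(0,1)$, and discard units deeper than $D$. Replace Lemma \ref{le:moment} by the bound $\|W_k\|_{1/s}\le\|W_1\|_{1/s}^k$.

\section{Proof of the Error Lower Bound}

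Throughout this appendix $s=\slow$, so that $\kappa\,\E\sum_j|a_{uj}|^{2s}=1$. We prove the following.

\begin{proposition}\label{pr:lb}
Let $\tau=e^{-n}$. Suppose that $n,d\ge M$ and $D\ge Mn$, and in the feedforward scheme that $d\ge Mn$. If $p\le d\tau^{-s}n^{-M}$ or $t\le d\tau^{-1}n^{-M}$, then $\Lc(p,t)\ge\tau^{1-s}n^{-M}$.
\end{proposition}

To deduce Theorem \ref{th:lb}, let $x=\min\{(p/d)^{1/s},t/d\}$ and take $1/\tau=x\Lambda^{M'}$. Then $M'\ln2\le n\le(M'+1/s)\Lambda$. For a large constant $M'$ we have $\Lambda^{sM'}\ge n^M$, so the proposition applies. It remains only to note that $x^{-(1-s)}\ge\Ec_s(p,t)/2$.

We lower bound the error on inputs with $1/2\le r\le2$, an event of probability at least $1/2$ for large $d$. Test inputs are conditioned on this event from now on, and $\|\cdot\|$ is the corresponding $L^2$ norm. For such an input and a uniform unit vector $w$, the density $\psi$ of $w^\top\xi_k$ is proportional to $(1-x^2/(rd))_+^{(d-3)/2}$. For large $d$ it is at most $1$ everywhere. On any fixed bounded interval, it is bounded below by a positive constant for all sufficiently large $d$.

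\subsection{Selecting Units}

Fix a depth $\ell\le D$. For a unit $v$ of depth $\ell$ with ancestors $\emptyset=v_0,v_1,\ldots,v_\ell=v$, write $w_k,a_k,z_k$ for $w_{v_k},a_{v_k},z_{v_k}$. Then
$$z_k=g_k+o_k+a_{k+1}\phi(z_{k+1}),$$
where $g_k=w_k^\top\xi_k$ and $o_k$ is the contribution of the children of $v_k$ that are off the path. Here $g_0=0$ and $a_{\ell+1}=0$. Define $\zeta_k=1+|g_k|+|o_k|+|a_{k+1}|\zeta_{k+1}$, so that $|z_k|\le\zeta_k$. For a fixed input, define a measure on networks with a distinguished unit by
$$\Q[h]=\E\sum_{|v|=\ell}|A_v|^{2s}G_v^2\,h(v).$$

\begin{lemma}{\bf(law of the distinguished path)}\label{le:path}
$\Q$ is a probability measure under which the triples $(|a_{k+1}|,|g_k|,|o_k|)$, $0\le k\le\ell$, are independent. The magnitudes $|a_1|,\ldots,|a_\ell|$ are iid, with a law that depends on neither $\ell$ nor the input, and
$$\Q\big[|a_k|^{2-2s}\big]=\rho,\qquad\Q\big[|a_k|^{-s}\big]<\infty .$$
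Given these magnitudes, $g_k^2+o_k^2$ has mean at most $M$, and the magnitudes inside the subtrees hanging off the path have their original law.
\end{lemma}

\begin{proof}
The triples and the magnitudes are unchanged by flips along the path. By Lemma \ref{le:sym}(c), we may replace $G_v^2$ by $\kappa^\ell$ when computing their law. The weight of $v$ becomes $\prod_k\kappa|a_k|^{2s}$. For fixed $v$, different triples depend on disjoint sets of weights, so the sum over $v$ factors over levels. Each factor has mass one, and $\Q[|a_k|^x]=\kappa\E\sum_j|a_{uj}|^{2s+x}$. The weight does not involve $w_k$ or the interiors of the hanging subtrees. The bound on $o_k$ follows from Lemma \ref{le:sym}(a) and $\sum_ja_{uj}^2\le\gamma^2$.
\end{proof}

For a constant $M_1$, let $S$ be the set of units $v$ of depth $\ell$ that satisfy the following conditions.
\begin{enumerate}
\item[(S1)] $\tau n^{-2M_1}\le A_v^2\le\tau$.
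\item[(S2)] $\sum_{u\preceq v}|A_u|\le M_1$.
\item[(S3)] $n^{-M_1}e^{-M_1(|x|-|u|)}\le A_x^2/A_u^2\le n^{M_1}$ whenever $u\preceq x\preceq v$.
\item[(S4)] $\sum_{v'\succeq x,\,|v'|=\ell}R_{v'}/R_x\le n^{M_1+4}$ whenever $x\preceq v$.
\end{enumerate}
This set is determined by the magnitudes.

\begin{lemma}{\bf(selected units carry enough weight)}\label{le:select}
There are a constant $M_1$ and a depth $\ell\le Mn$ such that, for every test input,
$$\Q\big(v\in S,\ |f|+|g_\ell|\le M\big)\ge c/n .$$
\end{lemma}

\begin{proof}
Extend the path magnitudes to an infinite iid sequence with partial products $\hat A_k$. By Markov's inequality, $\hat A_k^2>\tau$ has probability at most $\rho^k\tau^{s-1}$. So with probability at least $0.9$, the first $k$ with $\hat A_k^2\le\tau$ is at most $\ell_{\max}=\lceil Mn\rceil$.

For two levels at distance $m$, the inequalities in (S3) fail with probability at most
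$$n^{-M_1(1-s)}+n^{-M_1s/2}\big(e^{-M_1s/2}\,\Q[|a_1|^{-s}]\big)^m .$$
Also, $(\sum_{k\ge0}\hat A_k)^{1-s}$ has mean at most $\sum_k\rho^{k/2}$. For large $M_1$ and $n$, conditions (S2) and (S3) therefore hold up to level $\ell_{\max}$ with probability at least $0.9$. At the first passage time, (S3) implies (S1). Hence for some $\ell\le\ell_{\max}$, conditions (S1)--(S3) hold with probability at least $1/(2\ell_{\max})$.

Condition on path magnitudes that satisfy (S1)--(S3). We have $|f|\le\zeta_0=\sum_k|A_{v_k}|(1+|g_k|+|o_k|)$. By Lemma \ref{le:path} and (S2), $|f|+|g_\ell|\le M$ with probability at least $3/4$. The sum in (S4) has mean at most $(1+\gamma^2)\sum_{x\preceq u\preceq v}R_u/R_x\le Mn^{M_1+1}$. By Markov's inequality and a union bound over $x$, (S4) fails with probability at most $M/n^2$.
\end{proof}

Fix these $M_1$ and $\ell$. Since $\E\sum_{|v|=\ell}\kappa^\ell|A_v|^{2s}=1$, condition (S1) gives
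\begin{equation}\label{eq:mass}
\E\sum_{v\in S}R_v\le\tau^{1-s},\qquad\E\big[\kappa^\ell|S|\big]\le n^M\tau^{-s}.
\end{equation}
Suppose that $x$ lies $m$ levels above a member of $S$. Then $A_x^2\le\tau n^{M_1}e^{M_1m}$ by (S1) and (S3). The values $A_{v'}^2$ of its descendants at depth $\ell$ sum to at most $\gamma^{2m}A_x^2$. With $b=\max\{1,\gamma^2e^{M_1}\}$, it follows that
\begin{equation}\label{eq:count}
|\{v'\in S:v'\succeq x\}|\le n^{3M_1}b^m .
\end{equation}
In particular, $S$ is finite.

\subsection{Linearizing a Perturbation}

Let $\Theta$ denote all weights of a base network, to which $z_u$, $f$, $F$, and $G_v$ refer. For $v\in S$, draw $e_v$ independently and uniformly from the unit vectors orthogonal to $w_v$. For $\epsilon\in(0,1)$, replace $w_v$ by
$$w_v^\star=\sqrt{1-\epsilon^2}\,w_v+\epsilon e_v\qquad(v\in S).$$
Stars denote the resulting network. It has the same law as the base network, so we take $F^\star$ to generate the data. Define
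$$Z_0=\epsilon\,\sigma'(f)\sum_{v\in S}A_vG_v\,e_v^\top\xi_\ell .$$
Given $\Theta$ and the input, the variables $e_v^\top\xi_\ell$ are independent and centered, with variances $(|\xi_\ell|^2-(w_v^\top\xi_\ell)^2)/(d-1)$. On the event in Lemma \ref{le:select}, this variance and $\sigma'(f)$ are bounded below for large $d$. By that lemma and (S1), there is a constant $M_0$ such that
\begin{equation}\label{eq:signal}
\E\|Z_0\|^2\ge\omega^2:=\epsilon^2\tau^{1-s}n^{-M_0}.
\end{equation}

\begin{lemma}{\bf(linearization)}\label{le:lin}
There is a function $F_0$, determined by $\Theta$, such that
$$\E\|F^\star-F_0-Z_0\|^2\le n^M\epsilon^{12/5}\tau^{1-s}.$$
Moreover, under the unconditioned input law, $\E[\KL(F^\star\|F)]\le\tau^{1-s}$.
\end{lemma}

\begin{proof}
For $|u|\le\ell$, let $\Delta_u=z_u^\star-z_u$ and $V_u=\sum_{v\in S,v\succeq u}R_v/R_u$. Let the flip at $v\in S$ also negate $e_v$, so that a flip at any $u$ negates both $z_u$ and $z_u^\star$.

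For $v\in S$, the vector $w_v^\star-w_v$ is uniform on a sphere of radius at most $\sqrt2\epsilon$. Thus $\E_*\Delta_v^2\le2r\epsilon^2$ and $\E_*\Delta_v^4\le3(\E_*\Delta_v^2)^2$. The recursion of Lemma \ref{le:sym} gives, for every input,
$$\E_*\Delta_u^2\le2r\epsilon^2V_u .$$
Taking $u=\emptyset$ and using \eqref{eq:mass} proves the second claim.

Now let $1/2\le r\le2$. For $|u|<\ell$, the variable $\Delta_u$ is, under $\E_*$, a sum of independent symmetric terms $a_{uj}(\phi(z^\star_{uj})-\phi(z_{uj}))$. By the Lipschitz property and \eqref{eq:flip},
$$\E_*\Delta_u^4\le3(\E_*\Delta_u^2)^2+\sum_j\kappa a_{uj}^4\,\E_*\Delta_{uj}^4 .$$
Iterating,
\begin{equation}\label{eq:fourth}
\E_*\Delta_u^4\le48\epsilon^4\sum_{x\succeq u,\,|x|\le\ell}\frac{R_x}{R_u}\,\frac{A_x^2}{A_u^2}\,V_x^2\ \overset{(a)}{\le}\ n^M\epsilon^4V_u ,
\end{equation}
where $(a)$ holds because (S3) and (S4) apply whenever $V_x>0$, and $R_xV_x/R_u$ sums to $V_u$ over each level.

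For $u\ne\emptyset$, let $\Xi_u=\phi(z_u^\star)-\phi(z_u)-\phi'(z_u)\Delta_u$. Then $|\Xi_u|\le2|\Delta_u|\1\{|z_u|\le|\Delta_u|\}$. If $|u|<\ell$, then $\Delta_u$ does not depend on $w_u$. Integrating over $w_u$, with $\psi\le1$, and then using Cauchy--Schwarz gives
$$\E_*\Xi_u^2\le8\,\E_*|\Delta_u|^3\le n^M\epsilon^3V_u .$$
If $u\in S$, split according to whether $|\Delta_u|$ exceeds $h=\epsilon^{4/5}$. This gives $\E_*\Xi_u^2\le4h^{-2}\E_*\Delta_u^4+8h^3\le M\epsilon^{12/5}$. Other units of depth $\ell$ have $\Xi_u=0$. In all cases, $\E_*\Xi_u^2\le n^M\epsilon^{12/5}V_u$.

Set $\bar\Delta_u=\Delta_u$ at depth $\ell$, and $\bar\Delta_u=\sum_ja_{uj}\phi'(z_{uj})\bar\Delta_{uj}$ above it. For $|u|<\ell$,
$$\Delta_u-\bar\Delta_u=\sum_ja_{uj}\big[\phi'(z_{uj})(\Delta_{uj}-\bar\Delta_{uj})+\Xi_{uj}\big].$$
Let $E_k^2=\sum_{|u|=k}R_u\E_*(\Delta_u-\bar\Delta_u)^2$, so that $E_\ell=0$. Cross terms vanish, and a flip replaces $\phi'(z_{uj})^2$ by $\kappa$. Since $\kappa\ge1/2$, Minkowski's inequality gives
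$$E_{k-1}\le E_k+\Big(2\sum_{|u|=k}R_u\E_*\Xi_u^2\Big)^{1/2}\le E_k+\big(n^M\epsilon^{12/5}V_\emptyset\big)^{1/2}.$$
Hence $E_0^2\le n^M\epsilon^{12/5}V_\emptyset$. Also $|F^\star-F-\sigma'(f)\Delta_\emptyset|\le\Delta_\emptyset^2$, which \eqref{eq:fourth} controls. Finally, $\bar\Delta_\emptyset=\sum_{v\in S}A_vG_v(w_v^\star-w_v)^\top\xi_\ell$, so $F_0=F+\sigma'(f)\bar\Delta_\emptyset-Z_0$ depends only on $\Theta$. The result follows from \eqref{eq:mass}.
\end{proof}

\subsection{Decorrelating the Gates}

The next lemma is the main step. Let $X$ and $X'$ be independent test inputs.

\begin{lemma}{\bf(nearly orthogonal gates)}\label{le:gates}
For every constant $M_2$ there are a constant $M_3$ and functions $\tilde G_v$ of $\Theta$ and the input such that
\begin{align}
\E\sum_{v\in S}|A_v|^{2s}\|G_v-\tilde G_v\|^2&\le n^{-M_2},\label{eq:close}\\
\E\sum_{v,v'\in S}\tilde G_v(X)\tilde G_v(X')\tilde G_{v'}(X)\tilde G_{v'}(X')\,(\xi_\ell^\top\xi_\ell')^2&\le n^{M_3}d\,\tau^{-s}.\label{eq:orth}
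\end{align}
\end{lemma}

We first set up the construction. List the even integers in $[2,\ell-1]$ as $k_1>k_2>\cdots$, so that $k_i\ge\ell-2i$. The \emph{blocks} are the sets $I_j=\{k_i:2^j<i\le2^{j+1}\}$, for those $j\ge j_0$ for which all these levels exist. We choose $j_0\ge0$ below. Along the path to a unit $v$ of depth $\ell$, and for even $k$, put
$$b_k=z_k-g_k,\qquad y_k=g_{k-1}+a_k\phi(z_k).$$
Call level $k$ \emph{regular} if $|a_k|,|b_k|,|y_k|\le M_*$. Call a block $I$ \emph{good} if it has at least $c_1|I|$ regular levels.

\begin{lemma}{\bf(most blocks are good)}\label{le:regular}
The constants $M_*$ and $c_1$ can be chosen so that $\Q(I\text{ is not good})\le Me^{-c|I|}$ for every block $I$.
\end{lemma}

\begin{proof}
Level $k$ is regular if $\chi_k:=\1\{\zeta_k\le M_*,\ \zeta_{k-1}\le M_*\}$ equals one. Let $\Psi_k=\zeta_k^{1-s}\ge1$, and let $\Fc_k$ be generated by the triples of Lemma \ref{le:path} with index at least $k$. We have
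$$\Psi_k\le(1+|g_k|+|o_k|)^{1-s}+|a_{k+1}|^{1-s}\Psi_{k+1},\qquad\Q\big[|a_{k+1}|^{1-s}\big]\le\sqrt\rho .$$
Two steps of this recursion give
$$\Q[\Psi_{k-1}|\Fc_{k+1}]\le\rho\Psi_{k+1}+M,\qquad\Q[\Psi_{k-1}^2+\Psi_k^2|\Fc_{k+1}]\le M\Psi_{k+1}^2 .$$
Let $\varrho=(1+\rho)/2$. We claim that for large constants $h$ and $M_*$,
$$\Q\big[\Psi_{k-1}e^{-h\chi_k}\big|\Fc_{k+1}\big]\le\varrho\,\Psi_{k+1}.$$
If $\Psi_{k+1}$ exceeds a suitable constant, this follows from the first moment bound. Otherwise, Cauchy--Schwarz bounds the left side by $Me^{-h}+M\,\Q(\chi_k=0|\Fc_{k+1})^{1/2}$. By Markov's inequality this is at most $1/2$ once $h$ and $M_*$ are large, which proves the claim.

Iterating along the block gives $\Q[\exp(-h\sum_{k\in I}\chi_k)]\le\varrho^{|I|}\max_k\Q[\Psi_k]\le M\varrho^{|I|}$. Apply Markov's inequality with $c_1=\ln(1/\varrho)/(2h)$.
\end{proof}

\paragraph{Hiding pairs of weights.}
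Let $I$ be a set of even levels on the path to $v$, and consider one or two inputs. Let $\Yc$ be generated by those inputs, by all weights other than the pairs $(w_{k-1},w_k)$ for $k\in I$, and by the values $y_k$ for $k\in I$ at each input.

Pair $k$ affects preactivations other than $z_k$ only through $y_k$, because $z_{k-1}=y_k+o_{k-1}$. So every preactivation other than the $z_k$, $k\in I$, is $\Yc$-measurable, as are the $b_k$. Reveal the $y_k$ from the deepest level upward. Each is a function of its own pair and of quantities already revealed. Therefore, given $\Yc$, the hidden pairs are independent. Pair $k$ is distributed as a uniform pair conditioned on its values of $y_k$, with $a_k$ and the values of $b_k$ held fixed.

For one input, the conditional density of $z_k$ is proportional to $\psi(z-b_k)\psi(y_k-a_k\phi(z))$. Let $\mu_k$ and $\varsigma_k$ be the mean and variance of $\phi'(z_k)$ under this density, and put
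$$\eta_k=\phi'(z_k)-\mu_k .$$
Both $\mu_k$ and $\varsigma_k$ depend only on $(r,a_k,b_k,y_k)$. We have $\mu_k^2+\varsigma_k\le1$ and $|\eta_k|\le2$. The normalizing constant of the density is at most one. At a regular level the density is thus bounded below on $[-1,1]$, for all large $d$. Since $\phi'$ takes the distinct values $1$ and $-\lambda$, there is a constant $c_2\in(0,1)$ with $\varsigma_k\ge c_2$ at every regular level.

\begin{proof}[Proof of Lemma \ref{le:gates}]
\emph{Construction.} For a block $I$, expand
$$\prod_{k\in I}\phi'(z_k)=\sum_{J\subseteq I}\eta_J\,\mu_{I\setminus J},\qquad\text{where }\ \eta_J=\prod_{k\in J}\eta_k,\quad\mu_J=\prod_{k\in J}\mu_k .$$
For a small constant $c_3\le c_1c_2/2$, let
$$B_I=\1\{I\text{ is good}\}\sum_{J\subseteq I,\ |J|\ge c_3|I|}\eta_J\,\mu_{I\setminus J}.$$
Obtain $\tilde G_v$ from $G_v$ by replacing the product over each block $I$ with $B_I$. On a good block, the omitted terms total at most
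$$\sum_{i<c_3|I|}\binom{|I|}{i}2^i(1-c_2)^{(c_1-c_3)|I|/2}\le e^{-c|I|}$$
in absolute value, once $c_3$ is small. So $|B_I|\le1+e^{-c|I|}$. Since block sizes double, any product of factors of $\tilde G_v$ is bounded by a constant.

\emph{Proof of \eqref{eq:close}.} Take one input, and hide the pairs of all blocks. Given $\Yc$, the $\eta_k$ are independent and centered, so the terms in the expansion of $G_v$ are orthogonal. Their shares of $\E[G_v^2|\Yc]$ form the law of a random set that contains each level $k$ independently with probability $\varsigma_k/(\varsigma_k+\mu_k^2)$. This probability is at least $c_2$ at regular levels. By a Chernoff bound, the set has fewer than $c_3|I|$ elements in a good block $I$ with probability at most $e^{-c|I|}$. Since $\tilde G_v$ keeps a $\Yc$-measurable selection of the terms,
\begin{equation}\label{eq:proj}
\E[\tilde G_v^2|\Yc]\le\E[G_v^2|\Yc],\qquad\E[(G_v-\tilde G_v)^2|\Yc]\le\E[G_v^2|\Yc]\sum_I\big(e^{-c|I|}+\1\{I\text{ is not good}\}\big).
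\end{equation}
Multiply by $|A_v|^{2s}$, sum over $v$, and apply Lemma \ref{le:regular}. The left side of \eqref{eq:close} is at most $M\exp(-c2^{j_0})$. Let $j_0$ be the least value that makes this at most $n^{-M_2}$. Then $2^{j_0}=O(\ln n)$.

\emph{Proof of \eqref{eq:orth} for close relatives.} Condition on the magnitudes. Let $v,v'\in S$ have their last common ancestor at depth $\ell-m$, and let $T(v,v')$ be the expectation of their summand in \eqref{eq:orth}. Suppose that $h\ge0$ depends only on the two inputs and on weights inside a subtree hanging off the path to $v'$. The edge that attaches the subtree is not counted as inside it. Then $h$ involves no hidden pair on that path, and flips along the path do not change it. By \eqref{eq:proj}, Lemma \ref{le:sym}(c), and $2|xy|\le x^2+y^2$,
\begin{equation}\label{eq:hang}
\E\big[h\,|\tilde G_{v'}(X)\tilde G_{v'}(X')|\big]\le\kappa^\ell\,\E h .
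\end{equation}
Take $h=(\xi_\ell^\top\xi'_\ell)^2$, which has mean at most $4d$. This gives $|T(v,v')|\le Md\kappa^\ell$ for every pair. By \eqref{eq:count}, each $v$ has only $n^{O(1)}$ partners with $m<2^{j_0+3}$.

\emph{Proof of \eqref{eq:orth} for distant relatives.} Suppose that $2^{j+3}\le m<2^{j+4}$ with $j\ge j_0$. The block $I=I_j$ exists and has $|I|>m/16$. Each $k\in I$ satisfies $k-1\ge\ell-2^{j+2}-1>\ell-m$. So its pairs on the path to $v$ lie inside a subtree hanging off the path to $v'$.

Hide these pairs, now with both inputs, and use primes for values at $X'$. Every factor of the summand other than $B_IB_I'$ is $\Yc$-measurable. Let
$$\delta_k=\big|\E[\eta_k|\Yc]\big|+\big|\E[\eta_k\eta_k'|\Yc]\big| .$$
Expand $B_IB_I'$ over pairs of sets $(J,J')$, use conditional independence, and sum absolute values over all $J'$. A level in $J$ contributes at most $\delta_k$, and any other level at most $3$. Therefore
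$$\big|\E[B_IB_I'|\Yc]\big|\le3^{|I|}\sum_{|J|\ge c_3|I|}\ \prod_{k\in J}\delta_k .$$
The right side depends only on the inputs and the hanging subtree, so \eqref{eq:hang} gives
\begin{equation}\label{eq:T}
|T(v,v')|\le M\kappa^\ell\,3^{|I|}\sum_{|J|\ge c_3|I|}\E\Big[(\xi_\ell^\top\xi_\ell')^2\prod_{k\in J}\delta_k\Big].
\end{equation}

Given the inputs, let ${\rm TV}_k$ be the total variation distance between the law of $(g_k,g_k')$ and the product of its marginals. Condition also on all weights except pair $k$. The mean of $\delta_k$ equals the mean of $\eta_kh_1+\eta_k\eta_k'h_2$, for suitable signs $h_1,h_2$ that are functions of $(y_k,y_k')$. This variable is bounded by $6$. Its mean would be zero if $(g_{k-1},g_k)$ were independent of $(g'_{k-1},g'_k)$, because $\eta_k$ is centered given $y_k$. So the mean of $\delta_k$ is at most $12({\rm TV}_{k-1}+{\rm TV}_k)$. The $\delta_{k'}$ with $k'>k$ do not depend on pair $k$. Integrating from the shallowest level down,
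$$\E\Big[\prod_{k\in J}\delta_k\,\Big|\,X,X'\Big]\le\prod_{k\in J}12({\rm TV}_{k-1}+{\rm TV}_k).$$

The number ${\rm TV}_k$ depends only on $d$ and the cosine of the angle between $\xi_k$ and $\xi'_k$. By Scheff\'e's lemma, two coordinates of $\sqrt d\,w$ converge in total variation to independent standard Gaussians. So for every $\vartheta>0$ there is $\iota>0$ such that, for large $d$, we have ${\rm TV}_k\le\vartheta$ whenever the cosine lies in $[-\iota,\iota]$. The cosine lies outside this interval with probability at most $2e^{-d\iota^2/2}$.

In the sequential scheme the levels are independent, and $\E\,{\rm TV}_k\le2\vartheta$ for large $d$. The expectation in \eqref{eq:T} is then at most $d(48\vartheta)^{|J|}$. In the feedforward scheme it is at most
$$4d(24\vartheta)^{|J|}+8d^2\,24^{|J|}e^{-d\iota^2/2}\le8d(48\vartheta)^{|J|},$$
provided that $2de^{-d\iota^2/2}\le\vartheta^\ell$. This holds when $d\ge Mn$, and it is the only use of that assumption.

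Choose the constant $\vartheta$ so that $6(48\vartheta)^{c_3}\le(2b)^{-16}$. Since $|I|>m/16$, we obtain
$$|T(v,v')|\le Md\kappa^\ell(2b)^{-m}.$$
By \eqref{eq:count}, the sum over $v'$ of $|T(v,v')|$ is at most $n^{O(1)}d\kappa^\ell$ for each $v\in S$. Summing over $v$ and using \eqref{eq:mass} proves \eqref{eq:orth}.
\end{proof}

\subsection{From Orthogonality to Error}

\begin{proof}[Proof of Proposition \ref{pr:lb}]
Given $\Theta$, let $\mathcal V=\bigoplus_{v\in S}w_v^\perp$. The vector $e=(e_v)_{v\in S}$ is centered, with covariance $1/(d-1)$ times the identity on $\mathcal V$. It satisfies $\E\exp(e^\top y)\le\exp(|y|^2/(2(d-1)))$. Define a linear map from $\mathcal V$ to $L^2$ by
$$\mathsf Ly=\sigma'(f)\sum_{v\in S}A_v\tilde G_v\,y_v^\top\xi_\ell,\qquad\text{and let }\ \Sigma=\mathsf L^*\mathsf L .$$
By (S1) and \eqref{eq:close},
\begin{equation}\label{eq:err2}
\E\|Z_0-\epsilon\mathsf Le\|^2\le4\epsilon^2\tau^{1-s}n^{-M_2}.
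\end{equation}

Consider the map $y\mapsto\sum_v\tilde G_vy_v^\top\xi_\ell$ on $(\mathbb R^d)^S$. The left side of \eqref{eq:orth} is the expected sum of the fourth powers of its singular values. The map $\mathsf L/\sqrt\tau$ is obtained from it by composing with contractions. Hence $\E\tr\Sigma^2\le n^{M_3}d\tau^{2-s}$.

Let $\Pi$ project onto the eigenvectors of $\Sigma$ with eigenvalue at most $\tau n^{M_4}$, and let $Z=\epsilon\mathsf L\Pi e$. The discarded eigenvalues sum to at most $\tr\Sigma^2/(\tau n^{M_4})$, so
\begin{equation}\label{eq:err3}
\E\|\epsilon\mathsf Le-Z\|^2\le2\epsilon^2\tau^{1-s}n^{M_3-M_4}.
\end{equation}
Choose $\epsilon=n^{-M}$, then $M_2$, then $M_4$, so that the errors in Lemma \ref{le:lin}, \eqref{eq:err2}, and \eqref{eq:err3} are each at most $(\omega/100)^2$. By \eqref{eq:signal} and the triangle inequality,
$$\E\|Z\|^2\ge(0.9\,\omega)^2,\qquad\E\|F^\star-F_0-Z\|^2\le(0.1\,\omega)^2 .$$

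Given $\Theta$, the element $Z$ satisfies the hypothesis of Theorem \ref{th:info} with $\nu=\epsilon^2\tau n^{M_4}/(d-1)$. Apply that theorem conditionally on $\Theta$ to the estimator $\hat P-F_0$:
$$\E\|Z-(\hat P-F_0)\|^2\ge0.81\,\omega^2-2\nu\,\I(e;U|\Theta).$$
The information is at most $p\ln2$. It also satisfies
$$\I(e;U|\Theta)\overset{(a)}{\le}\I(e;H_t|\Theta)\overset{(b)}{\le}t\,\E[\KL(F^\star\|F)]\overset{(c)}{\le}t\,\tau^{1-s},$$
where $(a)$ is the data processing inequality, $(b)$ uses data generated by $F$ as a reference law, and $(c)$ follows from Lemma \ref{le:lin}.

Under either hypothesis of the proposition, the information is thus at most $d\tau^{-s}n^{-M}$. For large $M$ this gives $2\nu\I(e;U|\Theta)\le0.45\,\omega^2$. It follows that $\E\|F^\star-\hat P\|^2\ge(0.6\,\omega-0.1\,\omega)^2$. By Pinsker's inequality, and since the conditioning event has probability at least $1/2$, we conclude that $\E[\KL(F^\star\|\hat P)]\ge\omega^2/4\ge\tau^{1-s}n^{-M}$.
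\end{proof}

\section{Characterization of the Efficient Frontier}

\begin{proof}[Proof of Theorem \ref{th:frontier}]
Let $y=C/d^2$ and $g=(1-\sbar)/(1+\sbar)$. Corollary \ref{cor:ub}, with $p=\lfloor dy^{\sbar/(1+\sbar)}\rfloor$ and $t=\lfloor dy^{1/(1+\sbar)}\rfloor$, gives $\Lc(p^*,t^*)=\tilde O(y^{-g})$. By Theorem \ref{th:lb}, each term of $\Ec_{\slow}(p^*,t^*)$ is then $\tilde O(y^{-g})$. Therefore
\begin{equation}\label{eq:alloc}
\frac{p^*}d=\tilde\Omega\Big(y^{\frac{g\slow}{1-\slow}}\Big),\qquad\frac{t^*}d=\tilde\Omega\Big(y^{\frac{g}{1-\slow}}\Big),\qquad\frac{p^*}{d}\cdot\frac{t^*}d\le y .
\end{equation}
When $\lambda=1$, the two exponents are $s/(1+s)$ and $1/(1+s)$. They sum to one, so both bounds are tight. Theorem \ref{th:lb} then gives the matching lower bound on the error. This proves the first claim.

For the second, let $\psi_0=\Gamma'/\Gamma$. Then
$$\frac{\partial}{\partial K}\ln\Phi(s)=\frac s{K+1}+\psi_0(K+1)-\psi_0(K+2s).$$
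This is convex in $s$ and vanishes at $s=1$. Its slope there is $1/(K+1)-2\psi_0'(K+2)$, which is negative because $\psi_0'(x)>1/x$. So it is positive on $(0,1)$, and both roots increase strictly with $K$. By Stirling's formula, uniformly in $s\in(0,1]$,
$$\ln\Phi(s)=s\ln\rho+\ln\Gamma(2s)+(1-s)\ln K+O(1/K).$$
Since $\ln\Gamma$ is bounded below and $\kappa\ge1/2$, either root satisfies $1-s=O(1/\ln K)$. Then $\ln\Gamma(2s)=O(1-s)$, and the defining equation becomes
$$(1-s)\big(\ln K+O(1)\big)=\ln(1/\rho)+O(1/K).$$
This proves the second claim. It also shows that $(1-\sbar)/(1-\slow)=1+O(1/\ln K)$. Both exponents in \eqref{eq:alloc} are therefore $1/2+O(1/\ln K)$, which proves the third.
\end{proof}

\end{document}
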